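\documentclass[aps,pre,a4paper,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\IP}{\mathrm{IP}}

\begin{document}

\title{Cost-independent Bounds on Linear Programming Relaxation\\ for Random Covering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear programming (LP) relaxation of the minimum vertex cover is examined on $\alpha$-uniform Erd\H{o}s--R\'enyi hypergraphs with average degree $c$. The vertices carry i.i.d.\ positive costs that are independent of the hypergraph. For unit costs, Takabe and Hukushima predicted that the relaxation is asymptotically exact up to $c=e/(\alpha-1)$. We prove exactness in this range for every cost distribution with finite mean, even when edges must be covered an i.i.d.\ number of times. For each such distribution that is not a point mass, the range is strictly larger. At every $c$, we also bound the fraction of variables on which the LP and integer optima differ, uniformly over atomless cost distributions. For graphs ($\alpha=2$) these results are best possible. The constant $e$ cannot be raised, and for every $c>e$ the bound is attained by unit costs with a vanishing random perturbation. In this example the half-integral ratio grows as $\sqrt{c-e}$, whereas its minimum over the unit-cost optima grows linearly.
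\end{abstract}

\maketitle

\section{Introduction}

An integer programming (IP) problem is specified by its constraints and its costs, and the quality of its linear programming (LP) relaxation depends on both. Average-case studies usually randomize the constraints and choose costs that make the model solvable. One would like to know which of their conclusions hold for other costs.

The minimum vertex cover (min-VC) on Erd\H{o}s--R\'enyi graphs with average degree $c$ is a natural test. With unit costs, leaf removal solves it asymptotically for $c\le e$ and leaves an extensive core for $c>e$~\cite{ks,apf,bg}. The replica method places the onset of replica symmetry breaking at the same point~\cite{wh}. On $\alpha$-uniform hypergraphs the corresponding value is $e/(\alpha-1)$~\cite{th1}. Following numerical work by Dewenter and Hartmann~\cite{dh}, Takabe and Hukushima~\cite{th} analyzed a three-state lattice gas and concluded that the LP relaxation is accurate up to this value. For graphs they also obtained the smallest fraction of half-integral variables in an optimal solution,
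\begin{equation}
p_h(c)=(X-Y)(1-cY),\qquad X=e^{-cY},\quad Y=e^{-cX},
\label{eq:ph}
\end{equation}
where $X>Y$ for $c>e$.

Leaf removal is not valid for unequal costs, and less is known in that case. Gamarnik, Nowicki, and Swirszcz~\cite{gns} reduced the weighted problem on graphs to the uniqueness of a fixed point for the square of an operator on distributions; see also Ref.~\cite{ab}. For exponential costs the operator reduces to a scalar map, and they found uniqueness exactly for $c\le 2e$. Sanghavi and Shah~\cite{ss} deduced that the LP relaxation is asymptotically tight in that range. For a general cost distribution the problem is infinite-dimensional. We know of no earlier bound, valid for all distributions, that goes beyond the percolation threshold $1/(\alpha-1)$.

Here we prove that $e/(\alpha-1)$ is such a bound, and that each non-constant cost distribution does strictly better. The same argument limits the failure of the relaxation above the threshold. On graphs with atomless costs, it shows that the asymptotic fraction of non-integral variables is at most $X-Y$. We then construct an example that attains $X-Y$, which determines the worst case over cost distributions at every average degree. The main tool is a comparison between two compound Poisson sums. It reduces two steps of the infinite-dimensional recursion to a scalar inequality that contains no information about the costs.

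Section~\ref{sec:def} defines the problem, states the results, and derives local bounds on optimal solutions. Section~\ref{sec:rec} analyzes the recursion for these bounds. The extremal example is solved in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:sum} discusses the limits of the results. The Appendix shows that the optimal values differ on graphs with $c>e$ and nearly constant costs.

\section{Weighted covers, LP relaxation, and main results}\label{sec:def}

\subsection{Definitions}

Fix $\alpha\ge2$ and $c>0$, and write
\[
\beta=\alpha-1,\qquad \lambda=\beta c .
\]
The hypergraph $G$ has $N$ vertices, and each $\alpha$-subset is an edge independently with probability $c\,\beta!/N^{\beta}$. Vertex $i$ has a cost $w_i$ with law $F$ on $(0,\infty)$. Edge $a$ has a demand $b_a$ with law $B$ on $\{1,\dots,\beta\}$. All costs and demands are independent of each other and of $G$. The LP problem is
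\begin{equation}
\text{minimize}\quad \frac1N\sum_i w_ix_i
\qquad\text{subject to}\quad \sum_{i\in a}x_i\ge b_a\ \ \text{for all } a,\qquad x\in[0,1]^N,
\label{eq:lp}
\end{equation}
and the IP problem requires $x\in\{0,1\}^N$. Their optimal values are denoted by $x_c^{\LP}(G)\le x_c^{\IP}(G)$. The choice $b_a\equiv1$ gives the weighted min-VC, or minimum hitting set. The choice $b_a\equiv\beta$ gives weighted set packing in the variables $1-x_i$.

We call the relaxation \emph{asymptotically exact} if $\E[x_c^{\IP}(G)-x_c^{\LP}(G)]\to0$ as $N\to\infty$. If $F$ is atomless, the two problems almost surely have unique optimal solutions $x^{\LP}$ and $x^{\IP}$. We then define the disagreement ratio
\[
p_d(G)=\frac1N\bigl|\{i:\ x_i^{\LP}\ne x_i^{\IP}\}\bigr| .
\]
It is at least the fraction of non-integral entries of $x^{\LP}$.

\subsection{Statement of the results}

As shown in Sec.~\ref{sec:scalar}, the equations
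\begin{equation}
\gamma_+=\lambda e^{-\gamma_-},\qquad \gamma_-=\lambda e^{-\gamma_+}
\label{eq:cycle}
\end{equation}
have exactly one solution with $\gamma_+>\gamma_-$ if $\lambda>e$, and none if $\lambda\le e$. Set
\begin{equation}
p^*(c)=
\begin{cases}
0, & c\le e/(\alpha-1),\\
e^{-\gamma_-/\beta}-e^{-\gamma_+/\beta}, & c>e/(\alpha-1).
\end{cases}
\end{equation}
For $\alpha=2$ and $c>e$, we have $\gamma_+=cX$, $\gamma_-=cY$, and $p^*(c)=X-Y$.

\begin{theorem}\label{thm:main}
Let $\alpha\ge2$.

(a) For every $c>0$,
\[
\limsup_{N\to\infty}\ \sup_{F,B}\ \E\, p_d(G)\le p^*(c),
\]
where the supremum is over all atomless $F$ and all $B$.

(b) If $c\le e/(\alpha-1)$, the relaxation is asymptotically exact for every $B$ and every $F$ with finite mean, with or without atoms.
\end{theorem}

\begin{theorem}\label{thm:strict}
Let $\alpha\ge2$ and let $F$ have finite mean. Suppose that $F$ is not a point mass, or that $B$ is not concentrated at $1$. Then there is $\eta=\eta(\alpha,F,B)>0$ such that the relaxation is asymptotically exact for all $c\le e/(\alpha-1)+\eta$. If $F$ is atomless, then also $\E\,p_d(G)\to0$ in this range.
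\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\alpha=2$ and $c>e$.

(a) If the costs are uniform on $[1,1+1/(4N)]$, the expected fraction of entries of $x^{\LP}$ equal to $1/2$ tends to $X-Y$. Hence $\sup_F\E\,p_d(G)\to X-Y$, the supremum being over atomless $F$.

(b) There is $\varepsilon=\varepsilon(c)>0$ such that $\liminf_{N}\E[x_c^{\IP}(G)-x_c^{\LP}(G)]>0$ for every $F$ supported in $[1,1+\varepsilon]$.
\end{theorem}

On graphs, therefore, the smallest exactness threshold among cost laws with finite mean is $e$, and only constant costs attain it.

\subsection{Optimal solutions on tree-like neighborhoods}

Fix a vertex $o$ and an integer $n\ge0$. Call a vertex \emph{interior} if its distance from $o$ is at most $n$. Let $H$ consist of $o$ and the edges that contain an interior vertex. Suppose that the vertex--edge incidence graph of $H$ is a tree, and root it at $o$. Each edge then has one parent vertex and $\beta$ child vertices. The non-interior vertices of $H$ form its \emph{boundary}.

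Put $u_j^-=0$ and $u_j^+=\infty$ on the boundary, and define recursively
\begin{equation}
v_a^\pm=b_a\text{-th smallest of }\bigl(u_j^\pm:\ j\text{ child of }a\bigr),
\qquad
u_j^\pm=\Bigl(w_j-\sum_{a\text{ child of }j}v_a^\mp\Bigr)_+ .
\label{eq:bounds}
\end{equation}
Let $S^\pm=\sum_{a\ni o}v_a^\pm$. These sums do not depend on $w_o$. For graphs, the next lemma is essentially contained in Refs.~\cite{gns,ss}.

\begin{lemma}\label{lem:local}
Every optimal solution of either the IP or the LP problem has $x_o=0$ if $w_o>S^+$, and $x_o=1$ if $w_o<S^-$.
\end{lemma}

\begin{proof}
Call a $0/1$ vector $z$ on $H$ \emph{locally optimal} if it satisfies the constraints of $H$ and is cheapest among such vectors with the same boundary values. We first prove the conclusion for such a $z$.

Let $C_j(s)\in[0,\infty]$ be the least cost of the interior vertices in the subtree of $j$, given the state $s$ at $j$ and the boundary values of $z$. Put $u_j=C_j(1)-\min_sC_j(s)$. The minimum is finite because $z$ is feasible. For interior $j$, the value $C_j(1)$ is also finite, since raising $z_j$ to $1$ preserves feasibility.

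If the parent of an edge $a$ has state $s$, the least cost below $a$ is $\sum_k\min_{s'}C_k(s')$ plus the sum of the $b_a-s$ smallest $u_k$, where $k$ runs over the children of $a$. Let $v_a$ be the $b_a$-th smallest of these $u_k$. For interior $j$ we obtain
\begin{equation}
C_j(1)-C_j(0)=w_j-\sum_{a\text{ child of }j}v_a ,
\label{eq:dp}
\end{equation}
and $u_j$ is the positive part of this quantity. By induction from the boundary, $u_j^-\le u_j\le u_j^+$ and $v_a^-\le v_a\le v_a^+$. Equation~(\ref{eq:dp}) at $j=o$ gives the conclusion for $z$.

Edges outside $H$ contain no interior vertex. Thus an IP optimum restricts to a locally optimal vector. Now let $x$ be an LP optimum. The incidence matrix of a hypertree is totally unimodular, so the Hoffman--Kruskal theorem~\cite{hk} expresses $x|_H$ as a convex combination of $0/1$ vectors satisfying the constraints of $H$. Each of them is locally optimal. Otherwise we could replace it by a cheaper vector with the same boundary values, which would keep $x$ feasible and lower its cost. Averaging proves the conclusion for $x$.
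\end{proof}

\section{Analysis of the cavity recursion}\label{sec:rec}

\subsection{Monotone Poisson recursions}

A \emph{tail} is a bounded, non-increasing, right-continuous function $\Gamma:[0,\infty)\to[0,\infty)$. Let $S_\Gamma$ be the sum of the points of a Poisson process on $(0,\infty]$ whose mean number of points in $(y,\infty]$ is $\Gamma(y)$. Adding tails corresponds to adding independent sums. Also, $\Gamma\le\Gamma'$ implies that $S_\Gamma$ is stochastically smaller than $S_{\Gamma'}$. To see this, realize $S_\Gamma$ by summing $\sup\{y:\Gamma(y)>t\}$, with $\sup\emptyset=0$, over the points $t$ of a unit-rate Poisson process on $(0,\infty)$.

Let $\omega$ be a random parameter. Let $f(\omega;s_1,\dots,s_\beta)\in[0,\infty]$ be measurable and non-increasing in each $s_j\in[0,\infty]$. Define
\begin{equation}
(T\Gamma)(y)=c\,\Prob\bigl(f(\omega;S_1,\dots,S_\beta)>y\bigr),
\end{equation}
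where the $S_j$ are copies of $S_\Gamma$, independent of each other and of $\omega$. The map $T$ reverses order. Put
\[
\Gamma_0^-=0,\qquad \Gamma_0^+=c,\qquad \Gamma_{n+1}^\pm=T\Gamma_n^\mp,\qquad
D_n=\beta\sup_y\bigl(\Gamma_n^+(y)-\Gamma_n^-(y)\bigr).
\]
By induction, $\Gamma_n^-\le\Gamma_{n+1}^-\le\Gamma_{n+1}^+\le\Gamma_n^+$. Thus $D_n$ is non-increasing, with $D_0=\lambda$.

The covering problem corresponds to $\omega=(b,w_1,\dots,w_\beta)$ and
\begin{equation}
f=b\text{-th smallest of }\bigl((w_1-s_1)_+,\dots,(w_\beta-s_\beta)_+\bigr).
\label{eq:f}
\end{equation}
Indeed, consider the Poisson hypertree, in which every vertex has a Poisson$(c)$ number of child edges. On it, the sums $S^\pm$ in Lemma~\ref{lem:local} have the laws of $S_{\Gamma_n^\pm}$.

\subsection{A scalar map}\label{sec:scalar}

For $D>0$ define
\begin{equation}
A(D)=\frac{D}{e^D-1},\qquad
\chi(D)=e^{-A(D)}\bigl(1-e^{-D}\bigr),\qquad
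\psi(D)=e^{-A(D)/\beta}\bigl(1-e^{-D/\beta}\bigr),
\end{equation}
and extend these functions continuously to $D=0$. The function $A$ decreases from $A(0)=1$, so $\chi$ and $\psi$ increase from $0$. Direct substitution gives
\begin{equation}
\chi(D)=\frac De\,e^{-g(D/2)},\qquad g(t)=t\coth t-1-\ln\frac{\sinh t}{t}.
\label{eq:chi}
\end{equation}
Here $g(0)=0$, $g'(t)=1/t-t/\sinh^2t>0$, and $g(t)\to\infty$ as $t\to\infty$. Hence $\lambda\chi(D)=D$ has a positive solution exactly when $\lambda>e$, and the solution is unique. Call it $\delta$, and put $\delta=0$ for $\lambda\le e$.

In both cases $\delta<\lambda$ and $\lambda\chi(D)<D$ for $D>\delta$. The sequence
\begin{equation}
d_0=\lambda,\qquad d_{k+1}=\lambda\chi(d_k)
\label{eq:dk}
\end{equation}
therefore decreases to $\delta$. Equation~(\ref{eq:chi}) also shows that $\delta\to0$ as $\lambda\downarrow e$.

A solution of Eq.~(\ref{eq:cycle}) with $\gamma_+-\gamma_-=D>0$ has $\gamma_+=e^D\gamma_-$. It follows that $\gamma_-=A(D)$ and $\lambda\chi(D)=D$. Conversely, these two relations yield a solution. This proves the statement made about Eq.~(\ref{eq:cycle}), and shows that $p^*(c)=\psi(\delta)$.

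\subsection{Comparison of compound Poisson sums}

One step of $T$ converts an additive bound into a multiplicative one.

\begin{lemma}\label{lem:ratio}
If $\Gamma'\le\Gamma+D/\beta$, then $T\Gamma\le e^D\,T\Gamma'$.
\end{lemma}

\begin{proof}
Adding the constant $D/\beta$ to a tail adds a Poisson$(D/\beta)$ number of points at $\infty$. With probability $e^{-D}$, none of the $\beta$ sums receives such a point. Thus $T\Gamma'\ge T(\Gamma+D/\beta)\ge e^{-D}\,T\Gamma$.
\end{proof}

When both bounds hold, the difference between the two sums is controlled by a change in the rate of the largest jumps. Conditioning on everything except the number of large jumps is a familiar device in anti-concentration estimates of Kolmogorov--Rogozin type~\cite{rog}. Here the cutoff can be chosen so that no constant is lost.

\begin{lemma}\label{lem:key}
Let $D>0$ and suppose that
\begin{equation}
\Gamma'\le\min\{\Gamma+D/\beta,\ e^D\Gamma\}.
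\label{eq:both}
\end{equation}
Put $\kappa=A(D)/\beta$. Let $J_1,J_2,\dots$ be nonnegative with $\Prob(J_i>y)=\min\{\Gamma(y),\kappa\}/\kappa$, and let $R,R'$ be copies of $S_{(\Gamma-\kappa)_+}$, all independent. Set $\theta=\Prob(R\ge R'+J_1+J_2)$. Then, for all $y,w\ge0$,
\begin{align}
(T\Gamma)(y)-(T\Gamma')(y)&\le c\,\chi(D)\bigl(1-\tfrac12\theta\kappa^2\bigr),\label{eq:key1}\\
\Prob(S_\Gamma<w)-\Prob(S_{\Gamma'}<w)&\le\psi(D).\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Since $(e^D-1)\kappa=D/\beta$, the right side of Eq.~(\ref{eq:both}) equals
\[
\widetilde\Gamma=(\Gamma-\kappa)_++e^D\min\{\Gamma,\kappa\}.
\]
By monotonicity we may assume $\Gamma'=\widetilde\Gamma$. For an independent count $M$, the variable $R+J_1+\dots+J_M$ has the law of $S_\Gamma$ if $M$ is Poisson$(\kappa)$. It has the law of $S_{\widetilde\Gamma}$ if $M$ is Poisson$(e^D\kappa)$.

Use this representation independently for the $\beta$ arguments of $f$, and condition on everything except the counts. Let $\mathcal A$ be the random set of count vectors $m=(m_1,\dots,m_\beta)$ for which $f>y$. Let $P$ and $Q$ be the product Poisson laws with means $\kappa$ and $e^D\kappa$. Then
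\[
(T\Gamma)(y)-(T\widetilde\Gamma)(y)=c\,\E\sum_{m\in\mathcal A}\bigl(P(m)-Q(m)\bigr),
\qquad
\frac{Q(m)}{P(m)}=e^{D(m_1+\dots+m_\beta-1)} .
\]
Only $m=0$ can contribute a positive term, and $P(0)-Q(0)=\chi(D)$. This already gives the bound $c\chi(D)$.

To improve it, take $m^*=(2,0,\dots,0)$, for which
\[
Q(m^*)-P(m^*)=\tfrac12\kappa^2e^{-A(D)}(e^D-1)\ge\tfrac12\kappa^2\chi(D).
\]
Because $\kappa\le1$, the left side of Eq.~(\ref{eq:key1}) is at most
\[
c\,\chi(D)\Bigl[1-\tfrac12\kappa^2\bigl\{\Prob(0\notin\mathcal A)+\Prob(m^*\in\mathcal A)\bigr\}\Bigr].
\]
Form $\mathcal A'$ by replacing $R$ with $R'$ in the first argument of $f$. It has the same law as $\mathcal A$. On the event $R\ge R'+J_1+J_2$, monotonicity of $f$ shows that $0\in\mathcal A$ implies $m^*\in\mathcal A'$. The expression in braces is therefore at least $\theta$, which proves Eq.~(\ref{eq:key1}).

For Eq.~(\ref{eq:key2}), use a single count. The likelihood ratio is then $e^{D(m-1/\beta)}$. Again only $m=0$ contributes positively, and its contribution is $e^{-\kappa}(1-e^{-D/\beta})=\psi(D)$.
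\end{proof}

\begin{proposition}\label{prop}
For every monotone recursion as above, every $n\ge0$, and every $w\ge0$,
\begin{equation}
D_{n+2}\le\lambda\chi(D_n),\qquad
\Prob\bigl(S_{\Gamma_{n+1}^-}<w\bigr)-\Prob\bigl(S_{\Gamma_{n+1}^+}<w\bigr)\le\psi(D_n).
\end{equation}
In particular $D_{2k}\le d_k$, where $d_k$ is given by Eq.~(\ref{eq:dk}).
\end{proposition}

\begin{proof}
The case $D_n=0$ is trivial. Otherwise take $\Gamma=\Gamma_{n+1}^-$, $\Gamma'=\Gamma_{n+1}^+$, and $D=D_n$ in Lemma~\ref{lem:key}. The additive bound in Eq.~(\ref{eq:both}) holds because $D_{n+1}\le D_n$. The multiplicative bound is Lemma~\ref{lem:ratio} applied to $\Gamma_n^-$ and $\Gamma_n^+$. The last assertion follows because $\chi$ is increasing.
\end{proof}

\subsection{Case 1: arbitrary costs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A neighborhood of fixed radius in $G$ can be coupled with that of the Poisson hypertree so that they agree with probability $1-o(1)$. This standard coupling does not involve $F$ or $B$.

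Apply Lemma~\ref{lem:local} with $n=2k+1$. When the coupling succeeds, the two optima agree at $o$ unless $S^-\le w_o\le S^+$. If $F$ is atomless, Proposition~\ref{prop} gives, on the Poisson hypertree,
\[
\Prob(S^-\le w_o\le S^+)=\Prob(S^-<w_o)-\Prob(S^+<w_o)\le\psi(D_{2k}).
\]
Consequently
\begin{equation}
\E\,p_d(G)\le\psi(D_{2k})+o(1)\le\psi(d_k)+o(1),
\label{eq:pd}
\end{equation}
uniformly in $F$ and $B$. Let $N\to\infty$ and then $k\to\infty$. Since $\psi(d_k)\to\psi(\delta)=p^*(c)$, part (a) follows.

For part (b), suppose first that $F$ is atomless, and let $w$ have law $F$. For every $K>0$,
\begin{equation}
\E[x_c^{\IP}(G)-x_c^{\LP}(G)]\le K\,\E\,p_d(G)+\E[w;\,w>K].
\label{eq:value}
\end{equation}
The right side vanishes when $N\to\infty$ and then $K\to\infty$. For general $F$, replace $w_i$ by $w_i+\varepsilon U_i$, with independent $U_i$ uniform on $[0,1]$. The new law is atomless, and each optimal value changes by at most $\varepsilon$. Letting $\varepsilon\to0$ completes the proof.
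\end{proof}

\subsection{Case 2: non-constant costs or larger demands}

The factor $1-\theta\kappa^2/2$ in Eq.~(\ref{eq:key1}) has not been used so far. At the threshold, it gives a strict gain whenever the total jump rate exceeds $1/\beta$.

\begin{lemma}\label{lem:mass}
Let $\lambda=e$, let $f$ be given by Eq.~(\ref{eq:f}), and suppose that $T\Gamma=\Gamma$. Under the assumptions of Theorem~\ref{thm:strict}, $\Gamma(0)>1/\beta$.
\end{lemma}

\begin{proof}
Put $m=\Gamma(0)$ and $\pi=\Prob(w>S_\Gamma)$, where $w$ is an independent cost. Let $v=f(\omega;S_1,\dots,S_\beta)$, independently of $w$. Costs are positive, so $\pi\ge\Prob(S_\Gamma=0)=e^{-m}$. Hence
\begin{equation}
m=c\,\Prob(v>0)\ge c\,\pi^\beta\ge c\,e^{-\beta m}.
\label{eq:mass}
\end{equation}
This gives $\beta m\,e^{\beta m}\ge e$, so $\beta m\ge1$.

Suppose that $\beta m=1$. Both inequalities in Eq.~(\ref{eq:mass}) are then equalities, and $0<\pi<1$. The first equality forces $b=1$ almost surely. Indeed, when $b\ge2$, we also have $v>0$ if exactly one entry in Eq.~(\ref{eq:f}) vanishes.

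The second equality gives $\Prob(w>S_\Gamma>0)=0$. The sum $S_\Gamma$ consists of a single jump with positive probability, and that jump has the law of $v$ given $v>0$. Thus $\Prob(w>v>0)=0$. On the event $S_1=\dots=S_\beta=0$ we have $0<v\le w_1$. This event has positive probability and is independent of the costs. It follows that $\Prob(w>w_1)=0$, so $F$ is a point mass. This contradicts the assumptions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $F_\varepsilon$ be the law of $w+\varepsilon U$. We claim that there is $\eta>0$ such that $D_n\to0$ for the cost law $F_\varepsilon$ whenever $c\le e/\beta+\eta$ and $0\le\varepsilon\le\eta$. The theorem then follows from the first inequality in Eq.~(\ref{eq:pd}), Eq.~(\ref{eq:value}), and the perturbation argument above.

If the claim fails, there are $\varepsilon_k\to0$ and $c_k$ with $\limsup_k c_k\le e/\beta$ for which $\Delta_k=\lim_nD_n>0$. Proposition~\ref{prop} forces $\lambda_k=\beta c_k>e$. Hence $\lambda_k\to e$ and $\Delta_k\to0$. In the $k$th system choose $n$ so large that
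\[
D^{(k)}:=D_n\le(1+1/k)\Delta_k,
\]
and put $\Gamma^{(k)}=\Gamma_{n+1}^-$. Write $T_k$ for the map of this system. Since $T_k\Gamma^{(k)}=\Gamma_{n+2}^+$, the nesting of the tails gives
\[
0\le T_k\Gamma^{(k)}-\Gamma^{(k)}\le D^{(k)}/\beta\longrightarrow0 .
\]

The probability laws with tails $\Gamma^{(k)}/c_k$ are tight on $[0,\infty)$, because $f\le\max_jw_j$. Pass to a weakly convergent subsequence. Compound Poisson laws depend continuously on their rate and jump law, and $f$ is continuous. The limiting tail therefore satisfies $T\Gamma=\Gamma$ for $c=e/\beta$ and the cost law $F$.

By Lemma~\ref{lem:mass} and right-continuity, there are $y_0,\zeta>0$ with $\Gamma^{(k)}(y_0)\ge1/\beta+\zeta$ for all large $k$. Apply Lemma~\ref{lem:key} as in the proof of Proposition~\ref{prop}. Its parameter satisfies $\kappa_k\le1/\beta$ and $\kappa_k\to1/\beta$. By tightness, there is $L$ such that $\Prob(J_1\le L)\ge1/2$ for all large $k$. The sum $R$ has jumps larger than $y_0$ at rate at least $\zeta$, while $\Prob(R'=0)\ge e^{-c_k}$. Hence
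\[
\theta_k\ge\tfrac14\,e^{-c_k}\,\Prob\bigl(\mathrm{Poisson}(\zeta)\ge2L/y_0\bigr),
\]
which is bounded away from zero. Equations~(\ref{eq:key1}) and~(\ref{eq:chi}) now give
\[
\frac{D^{(k)}}{1+1/k}\le\Delta_k\le D_{n+2}\le\frac{\lambda_k}{e}\,D^{(k)}\bigl(1-\tfrac12\theta_k\kappa_k^2\bigr).
\]
This is impossible for large $k$.
\end{proof}

\section{An extremal example}\label{sec:ex}

This section proves Theorem~\ref{thm:sharp}(a). Let $\alpha=2$ and $c>e$, so that $\delta=\gamma_+-\gamma_->0$. From $\gamma_-=A(\delta)$ we obtain
\begin{equation}
\rho:=\gamma_+\gamma_-=\Bigl(\frac{\delta/2}{\sinh(\delta/2)}\Bigr)^2<1 .
\label{eq:rho}
\end{equation}

Write $w_i=1+U_i/(4N)$, with $U_i$ uniform on $[0,1]$, and let $x=x^{\LP}$. The extreme points of the feasible region lie in $\{0,\frac12,1\}^N$~\cite{nt}. On such vectors $\sum_ix_i$ is a multiple of $1/2$, while the perturbation contributes at most $1/4$. Thus $x$ minimizes
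\begin{equation}
\Bigl(\sum_ix_i,\ \sum_iU_ix_i\Bigr)
\label{eq:lex}
\end{equation}
in lexicographic order among half-integral covers. It is an optimal solution for unit costs, selected by random tie-breaking.

\subsection{Half-integrality on the core}

Leaf removal repeatedly deletes a vertex of degree one together with its neighbor, and discards isolated vertices. The remaining graph is the core $C$, which does not depend on the order of the deletions~\cite{bg}. We use two known results.

\begin{enumerate}
\item[(K)] For $c>e$, with high probability the core has $[(X-Y)(1-cY)+o(1)]N$ vertices, and its ratio of edges to vertices tends to a constant larger than one. Given its vertex set and number of edges, it is uniform among graphs with minimum degree at least two~\cite{ks,apf}.
\item[(F)] Suppose that $n\to\infty$ and $m/n$ stays in a compact subset of $(1,\infty)$. With high probability, a uniform graph with $n$ vertices, $m$ edges, and minimum degree at least two has a matching that misses one vertex of each isolated odd cycle and at most one other vertex~\cite{fp}.
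\end{enumerate}

\begin{lemma}\label{lem:core}
For every $\varepsilon>0$, with high probability every half-integral optimum for unit costs equals $1/2$ on all but at most $2\varepsilon N$ vertices of $C$.
\end{lemma}

\begin{proof}
For $I\subset C$, let $\partial I$ be its set of neighbors in $C$. An independent subset of a cycle has at least as many neighbors as elements. Hence (K) and (F) imply that, with high probability,
\begin{equation}
|\partial I|\ge|I|-1\quad\text{for every independent set } I\subset C .
\label{eq:hall}
\end{equation}

We claim that, with high probability, no independent $I\subset C$ has both $|I|\ge\varepsilon N$ and $|\partial I|\le|I|$. Add two vertices to $G$, keeping the edge probability $c/N$. Suppose that $G$ satisfies Eq.~(\ref{eq:hall}) and contains such a set $I$. Then $|\partial I|\ge\varepsilon N-1$. With conditional probability bounded away from zero, each new vertex has exactly two neighbors, both in $\partial I$. In that case the old sequence of leaf removals remains valid, and the new core is $C$ together with the two new vertices. Adding these vertices to $I$ violates Eq.~(\ref{eq:hall}) in the enlarged graph. But the law of that graph is within $o(1)$ in total variation of $G(N+2,c/(N+2))$, so a violation has probability $o(1)$. This proves the claim.

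Suppose that leaf removal deletes $M$ leaf--neighbor pairs. Assign $1$ to the deleted neighbors, $1/2$ to the core, and $0$ to all other vertices. This is a cover of value $M+|C|/2$. Every cover spends at least $M$ on the deleted pairs, so an optimum spends at most $|C|/2$ on the core. Let $I$ and $K$ be its sets of zeros and ones in $C$. Then $I$ is independent, $\partial I\subset K$, and $|K|\le|I|$. The claim gives $|I|+|K|\le2\varepsilon N$.
\end{proof}

\subsection{The limiting tree}

Root $(G,U,x)$ at a uniform vertex $o$ and take any subsequential local weak limit. It consists of a Poisson$(c)$ Galton--Watson tree, independent uniform labels $U$, and a half-integral cover, again denoted by $x$. It suffices to show that $\Prob(x_o=1/2)=\delta/c$ in every such limit.

No change at finitely many vertices gives a half-integral cover that improves $x$ in the order~(\ref{eq:lex}). Indeed, the existence of a strict improvement within a given radius is an open local condition, and it never holds in the finite graph.

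Let $(V_+,V_-)$ be either of the two ordered bipartitions of the tree, and put
\[
z_i=\lceil x_i\rceil\quad(i\in V_+),\qquad z_i=\lfloor x_i\rfloor\quad(i\in V_-).
\]
Both $z$ and the opposite rounding $z'$ are vertex covers, and $x=(z+z')/2$. An improvement of $z$ would improve $x$. Hence neither rounding can be improved by a finite change.

Next define messages $m_{i\to j}\in\{0,1,*\}$ on directed edges, starting from $*$ everywhere. In each round, $m_{i\to j}$ becomes $1$ if all other messages into $i$ are $0$. It becomes $0$ if some other message into $i$ is $1$, and it is $*$ otherwise. A message changes at most once, and we write $m$ for the limit.

This is recursion~(\ref{eq:bounds}) for unit costs, with $*$ standing for $u^-<u^+$. The probabilities of $m=1$ and of $m\ne0$ are obtained by iterating $(Y,X)\mapsto(e^{-cX},e^{-cY})$ from $(0,1)$. They are therefore $\gamma_-/c$ and $\gamma_+/c$. Say that a vertex has \emph{type} $(\ell,q)$ if it receives $\ell$ ones and $q$ stars. At the root, $\ell$ and $q$ are independent Poisson variables with means $\gamma_-$ and $\delta$.

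\begin{lemma}\label{lem:types}
Almost surely, the following hold throughout the tree.
\begin{enumerate}
\item[(i)] If $m_{j\to k}=1$, then $x_j+x_k=1$. A vertex of type $(0,0)$ has $x=0$, and a vertex with $\ell\ge2$ has $x=1$.
\item[(ii)] A vertex of type $(0,q)$ with $q\ge2$ has $x=1/2$.
\item[(iii)] A vertex of type $(1,q)$ with $q\ge1$ has $x\ge1/2$, and a vertex of type $(0,1)$ has $x\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Root the tree at $k$. On every ball, $z$ is locally optimal for unit costs in the sense of the proof of Lemma~\ref{lem:local}. If the ball is large, the quantity $u_j$ in that proof equals $m_{j\to k}$ for each neighbor $j$ with $m_{j\to k}\ne*$. When $u_j=1$, the value $z_k=1$ forces $z_j=0$ by optimality, and $z_k=0$ forces $z_j=1$ by feasibility. The other two assertions for $z$ follow from Eq.~(\ref{eq:dp}). The same holds for $z'$, and we average.

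(ii) Let $C_t$ be the set of vertices that receive no one and at least two stars after $t$ rounds. We first show that $C\subset C_t$ in a finite graph. By induction along leaf removal, each deleted leaf eventually sends $1$ to the neighbor deleted with it. That neighbor eventually sends $0$ along its other edges. Thus no message into the core from outside is ever $1$. Since the core has minimum degree at least two, all messages inside it remain $*$. This proves the inclusion.

As $N\to\infty$ and then $t\to\infty$, the expected density of $C_t$ tends to
\[
e^{-\gamma_-}\bigl(1-e^{-\delta}-\delta e^{-\delta}\bigr)=(X-Y)(1-cY).
\]
By (K), the expected density of $C_t\setminus C$ tends to zero. On the tree, a vertex of type $(0,q)$ with $q\ge2$ belongs to every $C_t$. Lemma~\ref{lem:core} therefore proves (ii) at the root. In a local weak limit, a vertex property that holds almost surely at the root holds almost surely at all vertices~\cite[Lemma 2.3]{al}.

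(iii) Let $j$ have type $(0,1)$, and let $k$ send its star. The message rules show that $m_{j\to k}=1$ and that $k$ has type $(1,q)$ with $q\ge1$. By (i), $x_j=1-x_k$. It thus suffices to prove the first assertion.

Let $k_0$ have type $(1,q)$ with $q\ge1$. Among the neighbors sending it a star, let $j_0$ have the smallest label $U$. Then $m_{k_0\to j_0}=0$, and $j_0$ has type $(0,q')$ with $q'\ge1$. If $q'\ge2$, then $x_{k_0}\ge1-x_{j_0}=1/2$. Otherwise let $k_1\ne k_0$ send the unique star to $j_0$. We have $x_{k_0}\ge1-x_{j_0}=x_{k_1}$, and we repeat the argument from $k_1$.

It remains to see that the procedure stops. If it did not, it would trace an infinite non-backtracking path. This path would eventually descend away from the root, always entering the star-sending child with the smallest label. Along such a descent, the numbers of star-sending children are i.i.d.\ Poisson$(\delta)$ variables conditioned to be positive. The probability that every second one equals $1$ is zero. There are countably many possible starting vertices, so the procedure almost surely always stops.
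\end{proof}

\subsection{Tie-breaking among the free pairs}

We now isolate the remaining freedom in $z$. The resulting structure is a tree version of the Dulmage--Mendelsohn decomposition~\cite{dm}.

Replace each star sent from $V_-$ by $1$ and each star sent from $V_+$ by $0$, and call the new messages $\sigma$. Checking the three possible values of $m_{k\to j}$ shows that
\begin{equation}
\sigma_{k\to j}=1\quad\Longleftrightarrow\quad\text{all other $\sigma$-messages into $k$ are $0$}.
\label{eq:sigma}
\end{equation}
Let $n_k$ be the number of $\sigma$-messages into $k$ that equal $1$. For a vertex of type $(\ell,q)$, it is $\ell+q$ in $V_+$ and $\ell$ in $V_-$. Lemma~\ref{lem:types} gives
\begin{equation}
z_k=0\ \text{ if } n_k=0,\qquad z_k=1\ \text{ if } n_k\ge2 .
\label{eq:frozen}
\end{equation}

By Eq.~(\ref{eq:sigma}), the vertices with $n_k=1$ form disjoint adjacent \emph{pairs}, whose members send $1$ to each other. The message sent by the member in $V_+$ was already $1$ before the replacement. Lemma~\ref{lem:types}(i) therefore shows that $z$ covers exactly one member of each pair. Equation~(\ref{eq:sigma}) also shows that every neighbor of a vertex with $n_k=0$ receives at least two ones. Hence the choices within the pairs are constrained only by edges between pairs.

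\begin{lemma}\label{lem:half}
Whether $o\in V_+$ or $o\in V_-$, we have $\Prob(z_o=0\mid n_o=1)=1/2$.
\end{lemma}

\begin{proof}
For a pair $a=(j,k)$ with $j\in V_+$, put $s_a=z_j$ and $\xi_a=U_j-U_k$. The pair contributes $1$ to the first component of Eq.~(\ref{eq:lex}) and $U_k+\xi_as_a$ to the second. An edge from $k$ to another pair $a'$ imposes $s_{a'}\ge s_a$, and an edge from $j$ imposes $s_{a'}\le s_a$. We call a child pair $a'$ \emph{upper} in the first case and \emph{lower} in the second. Subject to these constraints, no finite change of $s$ lowers $\sum_a\xi_as_a$.

We determine the law of the tree of pairs containing $o$, given $n_o=1$. For a vertex $i$, let $r(i)$ count its children that send it $\sigma=1$. By Eq.~(\ref{eq:sigma}), these are its children with $r=0$. For $i\in V_\pm$, the variable $r(i)$ is Poisson$(\gamma_\pm)$. The number of children of $i$ with $r=1$ is independent of $r(i)$, and is Poisson with mean
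\[
c\,\gamma_\mp e^{-\gamma_\mp}=\rho .
\]
A member of a pair sends $0$ to every child other than its partner. Such a child belongs to a pair exactly when it has $r=1$, and its partner is then its unique child with $r=0$. The pairs therefore form a Galton--Watson tree with independent Poisson$(\rho)$ numbers of upper and lower children. The $\xi_a$ are i.i.d., symmetric, atomless, bounded by $1$ in absolute value, and independent of this tree.

Fix the values of $s$ at depth $t$ of the tree of pairs. Let $h_a$ be the least cost of the subtree of $a$ with $s_a=1$, minus the least cost with $s_a=0$. Then $h_a=\pm\infty$ at depth $t$, and above that depth
\begin{equation}
h_a=\xi_a+\sum_{a'\text{ upper}}\max(h_{a'},0)+\sum_{a'\text{ lower}}\min(h_{a'},0).
\label{eq:h}
\end{equation}
Feasibility of $s$ excludes infinite terms of opposite signs.

The recursion is increasing. Thus $h_a$ lies between the values obtained from the constant boundary conditions $-\infty$ and $+\infty$. As $t\to\infty$, these converge monotonically to limits $\underline h_a\le\overline h_a$. The limit $\overline h_a$ is at most the number of pairs reachable from $a$ by upper steps only, including $a$ itself. By Eq.~(\ref{eq:rho}), this number has finite mean $1/(1-\rho)$. Likewise, $-\underline h_a$ is at most the number reachable by lower steps. Both limits are therefore integrable, and both satisfy Eq.~(\ref{eq:h}).

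Taking expectations gives $\E h=\rho\,\E h$ for either limit, so both have mean zero. Since they are ordered, they coincide almost surely. Exchanging upper and lower children and negating $\xi$ shows that their common law is symmetric. It has no atom at zero, because $\xi_a$ is atomless and independent of the other terms. At the root pair, $s_a=1$ exactly when the common limit is negative, which has probability $1/2$. Finally, $z_o$ equals $s_a$ or $1-s_a$ according to the class of $o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
If $o\in V_\pm$, then $n_o$ is Poisson$(\gamma_\pm)$. Apply Eq.~(\ref{eq:frozen}) and Lemma~\ref{lem:half} to the two bipartitions. With Eq.~(\ref{eq:cycle}), they give
\begin{equation}
\Prob(\lceil x_o\rceil=0)=e^{-\gamma_+}\Bigl(1+\frac{\gamma_+}2\Bigr)=\frac{\gamma_-+\rho/2}{c},
\qquad
\Prob(\lfloor x_o\rfloor=0)=e^{-\gamma_-}\Bigl(1+\frac{\gamma_-}2\Bigr)=\frac{\gamma_++\rho/2}{c}.
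\label{eq:marg}
\end{equation}
Their difference is $\Prob(x_o=1/2)=\delta/c=X-Y$. Every subsequential limit has this value, so the expected fraction of halves converges to it. The statement about the supremum follows from Theorem~\ref{thm:main}(a).
\end{proof}

\section{Summary and discussion}\label{sec:sum}

The range $c\le e/(\alpha-1)$ found in Ref.~\cite{th} for unit costs is a range of asymptotic exactness for all i.i.d.\ positive costs with finite mean and all i.i.d.\ demands in $\{1,\dots,\alpha-1\}$. Each such ensemble other than the unweighted hitting set remains exact somewhat beyond it. The bound on the recursion uses only monotonicity and the Poisson degree law. Below the threshold it also gives the rate $D_{2k}\le\lambda(\lambda/e)^k$, whatever the costs are.

On graphs, the worst non-integral ratio over atomless cost laws is exactly $X-Y$, where the law may depend on $N$. Lemma~\ref{lem:core} also confirms Eq.~(\ref{eq:ph}) as the minimum ratio over half-integral unit-cost optima, since leaf removal provides an optimum that is integral outside the core. From $g(t)=t^2/6+O(t^4)$ we obtain, as $c\downarrow e$,
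\[
p_h(c)\sim\frac{12}{e^2}\,(c-e),\qquad X-Y\sim\sqrt{\frac{24}{e^3}}\,(c-e)^{1/2}.
\]
The critical exponent of the half-integral ratio thus depends on how an optimal extreme point is chosen. Reference~\cite{th} observed that a simplex solver returns more halves than $p_h$. Theorem~\ref{thm:sharp}(a) gives the exact excess for random tie-breaking, although it does not model the pivoting rule of that solver.

The independence of the costs from the graph is essential. If each cost equals the degree of its vertex, the vector $x\equiv1/2$ has total cost $|E|$, the number of edges. An integral cover costs $|E|$ plus the number of edges covered twice, and deleting those edges leaves a bipartite graph. For every $c>1$, with high probability this requires linearly many deletions~\cite{gkk}. With graph-dependent costs, exactness can therefore fail immediately above the percolation threshold.

For $\alpha\ge3$ we have not proved that the bounds on the LP relaxation are sharp. The estimate for the recursion itself cannot be improved, because unit costs and demands reduce it to the iteration of Eq.~(\ref{eq:cycle}) and give $D_n\to\delta$. Any improvement for hypergraphs that is valid for all costs would need information beyond the convergence of the local bounds in Lemma~\ref{lem:local}.

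\appendix
\section{Gap between the optimal values on graphs}

We prove Theorem~\ref{thm:sharp}(b). The argument is a zero-temperature instance of the interpolation method~\cite{fl,bgt}, and is included for completeness. Let $c>e$, take unit costs, and let $\gamma>1$ solve $\gamma=ce^{-\gamma}$.

For $t\in[0,1]$, place a Poisson$(tcN/2)$ number of edges with independent uniform endpoints. Also place a Poisson$((1-t)\gamma N)$ number of marks on uniform vertices. Let $I_t$ be the largest size of an independent set that avoids marks and loops, and let $\phi_t$ be the fraction of vertices lying in every such largest set. A new mark lowers $I_t$ by one with probability $\phi_t$, and a new edge does so with probability $\phi_t^2$. Hence
\[
\frac{d}{dt}\frac{\E I_t}{N}=\E\Bigl[\gamma\phi_t-\frac c2\phi_t^2\Bigr]\le\frac{\gamma^2}{2c},
\qquad \frac{\E I_0}{N}=e^{-\gamma}=\frac\gamma c .
\]
The multigraph at $t=1$ can be coupled with $G$ so that they differ in $O(1)$ edges in expectation. Therefore
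\[
\liminf_{N\to\infty}\E\,x_c^{\IP}(G)\ge1-\frac{2\gamma+\gamma^2}{2c}.
\]
The vector studied in Sec.~\ref{sec:ex} is optimal for unit costs, so Eq.~(\ref{eq:marg}) gives
\[
\lim_{N\to\infty}\E\,x_c^{\LP}(G)=1-\frac{\gamma_++\gamma_-+\rho}{2c},
\]
in agreement with Refs.~\cite{ks,th}.

To compare the two expressions, put $\Phi(s)=ce^{-s}+s+s\ln(c/s)$. Then $\Phi(\gamma)=2\gamma+\gamma^2$ and $\Phi(\gamma_+)=\gamma_++\gamma_-+\rho$. The derivative $\Phi'(s)=\ln(c/s)-ce^{-s}$ vanishes exactly when $(s,ce^{-s})$ solves Eq.~(\ref{eq:cycle}). Its zeros are thus $\gamma_-<\gamma<\gamma_+$. Since $\Phi''(\gamma)=\gamma-1/\gamma>0$, the function $\Phi$ is strictly increasing on $[\gamma,\gamma_+]$. The asymptotic gap for unit costs is at least $[\Phi(\gamma_+)-\Phi(\gamma)]/(2c)>0$.

Costs in $[1,1+\varepsilon]$ raise each optimal value by at most $\varepsilon$, so the gap persists for small $\varepsilon$. \qed

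\end{document}
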